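\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\e}{\mathrm{e}}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{\sf On Design-Free Theory for BART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression trees cut along coordinate axes, and their theory has largely relied on regular designs with few relevant coordinates. We show that Bayesian Additive Regression Trees (BART) need neither assumption. With its original prior, BART attains the minimax risk of \emph{the design at hand}, up to a power of $\log(np)$, for \emph{every} design of $n$ points in $p$ dimensions. This holds simultaneously for all Euclidean H\"older classes of smoothness at most one and for their weighted, sparse and anisotropic versions. In particular, BART adapts to the intrinsic dimension of its inputs, however they are oriented. We then determine exactly how fast the split probabilities of a Galton--Watson prior may decay if this property is to hold. The tail bound on tree size that Ro\v{c}kov\'a and Saha (2019) secured by modifying the prior turns out to be incompatible with it. In the worst case their prior loses a factor $\min(p,\sqrt n)$, behaves as though the intrinsic dimension were doubled, and is inconsistent for every choice of the number of trees.
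\end{abstract}

\section{Bayesian Forests and the Geometry of Data}

High-dimensional inputs seldom fill the space in which they are recorded. They gather near curves and surfaces, fall into clusters, or spell out one categorical variable in thousands of dummy columns. Nearest neighbors (Kpotufe, 2011), Gaussian processes (Yang and Dunson, 2016) and neural networks (Nakada and Imaizumi, 2020) are known to profit from such structure. Axis-parallel trees have the opposite reputation. Dasgupta and Freund (2008) introduced random projection trees because $k$-$d$ trees fail to adapt to it, and the guarantees for dyadic trees on manifolds (Scott and Nowak, 2006) carry constants that are exponential in the ambient dimension (see Kpotufe and Dasgupta, 2012).

The theory of BART (Chipman, George and McCulloch, 2010) has likewise measured dimension by counting coordinates. Ro\v{c}kov\'a and van der Pas (2020) proved near-minimax concentration of Bayesian forests on designs for which $k$-$d$ trees work well. Linero and Yang (2018) treated soft trees and fractional posteriors. Jeong and Ro\v{c}kov\'a (2023) covered sparse, piecewise anisotropic functions under regularity conditions on the candidate splits, and Xu, Ghosh and Tan (2026) have related results for empirically optimal trees. McCartan and Huang (2026) obtain a milder dependence on $p$ for the infinite-tree limit, over a different function class. Heo and Jeong (2026) show that axis-parallel BART need not adapt to a rotated one-dimensional \emph{function}, and they add rotations to the prior.

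Our starting point is Ro\v{c}kov\'a and Saha (2019), henceforth RS19. They viewed the BART prior as a Galton--Watson process and sought the bound $\P(K>k)\lesssim\e^{-Ck\log k}$ for the number of leaves. To get it, they replaced the original split probability $\alpha(1+d)^{-\gamma}$ at depth $d$ by $\alpha^d$. They then proved the near-minimax rate for regular designs with $p\lesssim\sqrt{\log n}$. This leaves two questions. What does the original BART achieve once the restrictions on the design and the dimension are lifted? And is the modified prior, which later theory has adopted, a faithful proxy for it?

We answer both. The original BART is near-minimax on each individual design, in any dimension (Theorem \ref{thm:main}). A Galton--Watson prior whose split probabilities $s_d$ decrease to zero shares this property if and only if $\log(1/s_d)$ grows at most like a power of $\log d$ (Theorem \ref{thm:iff}). The tail bound of RS19, in contrast, forces at least linear growth in $d$. We compute the resulting loss up to logarithms (Theorem \ref{thm:mod}). For Lipschitz functions on curves of bounded length in high dimension, for instance, the original prior has rate $n^{-1/3}$ and the modified prior has worst-case rate $n^{-1/4}$.

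Both answers have the same explanation. Every design admits a good axis-parallel tree with nearly the ideal number of leaves, but that tree may have to be very unbalanced. We build it with tools from nearest neighbor search (Indyk, 2001; Andoni, 2009). For squared Euclidean distance, such trees were found by Makarychev and Shan (2022) in their work on the explainable clustering problem of Dasgupta et al.\ (2020). To our knowledge, their relevance to minimax regression and to the choice of tree prior has not been noticed.

Sections 2 and 3 describe the prior and the benchmark against which it is judged. Section 4 studies the branching process, and Section 5 constructs the approximating trees. Section 6 turns to prior mass. The main results are stated in Section 7, discussed in Section 8 and proved in Section 9.

\section{Trees, Forests and Their Priors}

We observe
$$
Y_i=f_0(x_i)+\varepsilon_i,\qquad \varepsilon_i\stackrel{iid}{\sim}\mathcal N(0,1),\qquad i=1,\dots,n,
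$$
where $n\ge4$. The design $\mX=(x_1,\dots,x_n)$ consists of arbitrary points of $[0,1]^p$, with ties allowed. We write $\langle f,g\rangle_n=n^{-1}\sum_if(x_i)g(x_i)$, denote the associated norm by $\|\cdot\|_n$, and put
$$
L=\log(np).
$$
A tree $\mT$ partitions $[0,1]^p$ by recursive splits $\{x_j\le c\}$ versus $\{x_j>c\}$ and has $K(\mT)$ leaves. A height on each leaf turns it into a step function. A forest is a sum of $T$ such functions. We write $\mE=(\mT_1,\dots,\mT_T)$ for its ensemble of trees and $K(\mE)=\sum_tK(\mT_t)$.

\subsection{The Prior on Trees}

The $T$ trees are independent. A node at depth $d$, where the root has depth $0$, splits with probability $s_d$. It then draws $j$ uniformly from $\{1,\dots,p\}$ and $c$ uniformly from $x_{1j},\dots,x_{nj}$. Throughout, $(s_d)$ is a fixed sequence with
\begin{equation}\label{eq:env}
1\ge s_0\ge s_1\ge\dots>0,\qquad s_1<1,\qquad s_d\to0 .
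\end{equation}
The two cases of main interest are
\begin{align}
s_d&=\alpha(1+d)^{-\gamma}, &&0<\alpha<1,\ \gamma>0 &&\text{(the original prior)},\label{eq:orig}\\
s_d&=s_0\,\alpha^{d}, &&0<\alpha<1/2 &&\text{(the modified prior of RS19)}.\label{eq:mod}
\end{align}

\begin{remark}
Implementations often draw only among rules that leave design points on both sides, and stop when there is none. All our posterior bounds hold for this variant too. They use only that a node splits with probability at most $s_d$, and that each such rule with a threshold observed in the node is applied with probability at least $s_d/(np)$.
\end{remark}

\subsection{The Prior on Heights}

Given the trees, all heights are independent $\mathcal N(0,1/T)$. As in RS19, the noise variance is known and $T$ is fixed. The one exception is Theorem \ref{thm:mod}(c), where $T$ is arbitrary. Constants hidden in $\lesssim$ depend only on $T$, on $(s_d)$ and on the fixed parameters named in a statement. They never depend on $n$, $p$ or the design.

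\section{The Minimax Lens, One Design at a Time}

We judge the posterior by its risk
$$
\mR(f_0)=\E_{f_0}\int\|f-f_0\|_n^2\,d\Pi(f\mid Y).
$$
By Markov's inequality, the posterior concentrates at rate $\mR(f_0)^{1/2}$. By Jensen's inequality, the posterior mean $\widehat f$ satisfies $\E_{f_0}\|\widehat f-f_0\|_n^2\le\mR(f_0)$. Smoothness will be measured by a semimetric, that is, a metric which may vanish between distinct points.

\begin{definition}[Admissible semimetrics]\label{def:adm}
Let $\rho_1,\dots,\rho_p$ be semimetrics on $[0,1]$ with $\rho_j(u',v')\le\rho_j(u,v)$ whenever $u\le u'\le v'\le v$. For $2\le q\le\infty$, we call
$$
\rho(x,y)=\big\|\big(\rho_1(x_1,y_1),\dots,\rho_p(x_p,y_p)\big)\big\|_q
$$
admissible. For any semimetric $\rho$ we put
$$
\mH_\rho=\{f:\ |f|\le1,\ |f(x)-f(y)|\le\rho(x,y)\text{ for all }x,y\}.
$$
\end{definition}

Taking $\rho_j(u,v)=|u-v|^\nu$ with $0<\nu\le1$ and $q=2/\nu$ gives $\rho(x,y)=\|x-y\|_2^\nu$. We denote this H\"older ball by $\mH^\nu$. More generally, one may take $\rho_j(u,v)=w_j|\varphi_j(u)-\varphi_j(v)|^{\nu_j}$ with weights $w_j\ge0$, monotone maps $\varphi_j$ and exponents $0<\nu_j\le1$. This covers irrelevant predictors, unknown units of measurement and anisotropy. A function that satisfies the two constraints on the design extends to a member of $\mH_\rho$: truncate $\min_i\{f(x_i)+\rho(\cdot,x_i)\}$ at $1$.

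Our benchmark is the minimax risk of the given design,
$$
R^*(\mX,\rho)=\inf_{\widetilde f}\ \sup_{f_0\in\mH_\rho}\E_{f_0}\|\widetilde f-f_0\|_n^2,
$$
where the estimator $\widetilde f$ may use full knowledge of $\rho$. This risk is essentially the value of a clustering problem. For a finite nonempty set of centers $\mC\subset[0,1]^p$, let
$$
Q(\mC)=\frac1n\sum_{i=1}^n\min\{1,\rho(x_i,\mC)^2\},\qquad
\Phi(\mX,\rho)=\inf_{\mC}\Big\{Q(\mC)+\frac{|\mC|}{n}\Big\}.
$$
Unused centers can be discarded, so it suffices to consider $|\mC|\le n$.

\begin{lemma}\label{lem:minimax}
There is an absolute constant $c>0$ such that, for every design and every semimetric,
$$
c\,\Phi(\mX,\rho)/\log^3n\le R^*(\mX,\rho)\le4\,\Phi(\mX,\rho).
$$
\end{lemma}

\begin{proof}
For the upper bound, assign each $x_i$ to a nearest center and average the responses within each group. The squared bias is at most $4Q(\mC)$ and the variance is at most $|\mC|/n$.

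The lower bound uses the facility location radii of Mettu and Plaxton (2003) and B\u{a}doiu et al.\ (2005), followed by the ball growing argument of Awerbuch (1985). Let $B(i,r)=\{i':\rho(x_i,x_{i'})\le r\}$. Let $r_i$ be the smallest $r\in\{1,\frac12,\frac14,\dots\}$ with $|B(i,r)|\ge r^{-2}$, so that $n^{-1/2}\le r_i\le1$.

Visit the indices in order of increasing $r_i$, and make $x_i$ a center unless an earlier center lies within distance $2r_i$. Then $\rho(x_i,\mC)\le2r_i$ for all $i$, and the balls $B(i,r_i)$ of the centers are disjoint. If $x_i$ is a center and $i'\in B(i,r_i)$, then $r_{i'}\ge r_i$. Otherwise $r_{i'}\le r_i/2$, and an earlier center would lie within $2r_{i'}+r_i\le2r_i$ of $x_i$. Hence the sum of $r_{i'}^2$ over each of these balls is at least one. It follows that $|\mC|\le\sum_ir_i^2$ and $n\Phi\le5\sum_ir_i^2$. The radii take at most $1+\log_4n$ values, so for some $r$ the set $A=\{i:r_i=r\}$ satisfies
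\begin{equation}\label{eq:level}
r^2|A|/n\gtrsim\Phi/\log n .
\end{equation}

Put $M=\lceil\log_2n\rceil$ and $\delta=r/(4M)$. Starting from $A'=A$, pick $i\in A'$ and $t\in\{0,\dots,M-1\}$ with
$$
|A'\cap B(i,2\delta(t+1))|\le2\,|A'\cap B(i,2\delta t)|.
$$
Such a $t$ exists because $2^M\ge n$. Record the group $G=A'\cap B(i,2\delta t)$, delete the larger ball from $A'$, and repeat until $A'$ is empty. The groups contain at least half of $A$ and are more than $2\delta$ apart.

The bumps $\phi_G=(\delta-\min_{i'\in G}\rho(\cdot,x_{i'}))_+$ therefore have disjoint supports. Each $f_\sigma=\sum_G\sigma_G\phi_G$ with $\sigma_G\in\{0,1\}$ is a maximum of $\rho$-Lipschitz functions and belongs to $\mH_\rho$. The design points in the support of $\phi_G$ lie in some $B(i,r/2)$ with $r_i=r$. This ball has fewer than $4/r^2$ elements, so $n\|\phi_G\|_n^2\le1$.

Draw $\sigma$ uniformly. Given an estimator $\widetilde f$, put $\widetilde\sigma_G=\langle\widetilde f,\phi_G\rangle_n/\|\phi_G\|_n^2$. Deciding the value of $\sigma_G$ amounts to testing between two unit-variance Gaussians whose means differ by at most one. Thus $|\widetilde\sigma_G-\sigma_G|\ge1/2$ with probability at least $1/4$. Bessel's inequality now gives
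$$
R^*\ge\frac1{16}\sum_G\|\phi_G\|_n^2\ge\frac{\delta^2|A|}{32n},
$$
and \eqref{eq:level} completes the proof.
\end{proof}

\section{Galton--Watson Regularization}

A branching process prior charges for each split according to its depth. Define
$$
\psi(d)=\log(1/s_d),\qquad \Lambda(\mT)=\sum_{v\text{ internal}}\psi(\mathrm{depth}(v)),\qquad\Lambda(\mE)=\sum_t\Lambda(\mT_t).
$$
On a balanced tree with $K$ leaves, $\Lambda$ is of order $K\log\log K$ under \eqref{eq:orig} and $K\log K$ under \eqref{eq:mod}. On a tree with a single long branch, the orders are $K\log K$ and $K^2$. The next lemma shows that the quadratic cost cannot be avoided if one insists on the tail bound of RS19,
\begin{equation}\label{eq:tail}
\P(K(\mT)>k)\lesssim\e^{-C_Kk\log k}\quad\text{for some }C_K>0 .
\end{equation}

\begin{lemma}\label{lem:gw}
Under \eqref{eq:env}, we have $\E\exp\{K(\mT)+\Lambda(\mT)/2\}\lesssim1$. Moreover, the Galton--Watson process satisfies \eqref{eq:tail} if and only if $\liminf_d\psi(d)/d>0$.
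\end{lemma}

\begin{proof}
The expected size of generation $d$ is $\prod_{i<d}2s_i\to0$, so the tree is finite. In breadth-first order, the $i$th internal node has depth at least $\lfloor\log_2i\rfloor$. A tree with $k$ internal nodes thus has
$$
\Lambda\ge\Psi(k):=\sum_{i=1}^k\psi(\lfloor\log_2i\rfloor),
$$
and $\Psi(k)/k\to\infty$. There are at most $4^k$ shapes with $k$ internal nodes, and each has probability at most $\e^{-\Lambda}$. The expectation is therefore at most $\sum_k4^k\e^{k+1-\Psi(k)/2}<\infty$.

If $\liminf\psi(d)/d>0$, then $\Psi(k)\gtrsim k\log k$, and \eqref{eq:tail} follows from Markov's inequality for $\e^{\Lambda/2}$. Conversely, all $k=2^{d+1}-1$ possible nodes of depth at most $d$ split with probability at least $\e^{-k\psi(d)}$, and then $K>k$. So \eqref{eq:tail} forces $\psi(d)\ge C_K\log k-o(1)$.
\end{proof}

\section{Beyond $k$-$d$ Trees}

The partition behind the upper bound in Lemma \ref{lem:minimax} is a Voronoi diagram, whose faces are oblique. We now replace it with an axis-parallel tree of at most twice the size. Each leaf carries a point as a label, and $\widehat c(x)$ denotes the label of the leaf containing $x$. In this section thresholds may be any real numbers.

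\subsection{Cuts \`a la Indyk}

We begin with $q=\infty$. The idea is to cut through a strip containing few centers and to pass those centers to both children. This idea and the potential $|S|^{1+\eta}$ are due to Indyk (2001).

\begin{lemma}\label{lem:sup}
Let $\rho$ be admissible with $q=\infty$ and let $|\mC|=k\le n$. There is a tree with at most $2k$ leaves, depth less than $k$ and labels in $\mC$ such that
$$
\rho(c,\widehat c(x_i))\le12M\rho(c,x_i)\qquad\text{for all }c\in\mC\text{ and }i\le n,
$$
where $M\lesssim\log n\,\log\log n$ depends only on $n$.
\end{lemma}

\begin{proof}
Put $\eta=1/\log_2n$ and let $M$ be the least integer with $(1+\eta)^M\ge\log_2n$. Each node holds a nonempty set $S\subset\mC$, and the root holds $\mC$. If $S$ has $\rho$-diameter zero, the node is a leaf, labelled by any element of $S$.

Otherwise, let $R>0$ be the diameter. By monotonicity, $R=\rho_j(a,b)$ for some $j$, where $a$ and $b$ are the smallest and largest $j$th coordinates in $S$. The function $u(x)=\rho_j(a,\max\{a,x_j\})$ is nondecreasing in $x_j$, takes the values $0$ and $R$ on $S$, and satisfies $|u(x)-u(y)|\le\rho(x,y)$. Let $w=R/(6M)$ and $t_l=R/3+lw$ for $0\le l\le2M$. Let $F_l$ be the fraction of $S$ on which $u\le t_l$, so that $1/n\le F_l\le1-1/n$. We claim that some $l<2M$ satisfies
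\begin{equation}\label{eq:cut}
F_{l+1}^{1+\eta}+(1-F_l)^{1+\eta}\le1 .
\end{equation}
If not, then $F_{l+1}^{1+\eta}>F_l$ and $(1-F_l)^{1+\eta}>1-F_{l+1}$ for all $l$. Iterate the first inequality upward from $F_0$ and the second downward from $F_{2M}$. Both $F_M$ and $1-F_M$ then exceed $n^{-(1+\eta)^{-M}}\ge1/2$, which is impossible.

Take $l$ as in \eqref{eq:cut} and send $x$ to the left when $u(x)\le t_l+w/2$. On the design, this is a threshold rule in $x_j$. The left child holds $S_-=S\cap\{u\le t_{l+1}\}$ and the right child holds $S_+=S\cap\{u>t_l\}$. Both are nonempty proper subsets of $S$, so the depth is less than $k$. By \eqref{eq:cut},
$$
|S_-|^{1+\eta}+|S_+|^{1+\eta}\le|S|^{1+\eta},
$$
so there are at most $k^{1+\eta}\le2k$ leaves.

Fix $c\in\mC$ and follow $x_i$ down the tree. If its leaf holds $c$, then $\rho(c,\widehat c(x_i))=0$. Otherwise, consider the last node on the path that holds $c$. At that node, $\rho(c,x_i)\ge|u(c)-u(x_i)|\ge w/2=R/(12M)$. The node also holds $\widehat c(x_i)$, so $\rho(c,\widehat c(x_i))\le R$.
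\end{proof}

\subsection{Distances as Random Maxima}

A random rescaling of the coordinates turns an $\ell_q$ norm into a maximum (Andoni, 2009). This device suits trees, because it preserves the axes.

\begin{lemma}\label{lem:tree}
Let $\rho$ be admissible and let $|\mC|=k\le n$. There is a labelled tree with at most $2k$ leaves and depth less than $k$ such that
$$
\frac1n\sum_{i=1}^n\min\{1,\rho(x_i,\widehat c(x_i))^2\}\lesssim Q(\mC)\log^5n+\frac1n,
$$
with an absolute constant. For $\rho(x,y)=\|x-y\|_2^\nu$, the depth can in addition be kept below $C_\nu\,pL$.
\end{lemma}

\begin{proof}
For $q=\infty$, use Lemma \ref{lem:sup} and the triangle inequality. For $q<\infty$, let $E_1,\dots,E_p$ be independent standard exponential variables and put $\widetilde\rho(x,y)=\max_jE_j^{-1/q}\rho_j(x_j,y_j)$. For $t>0$,
$$
\P(\widetilde\rho(x,y)\le t)=\prod_j\P\big(E_j\ge\rho_j(x_j,y_j)^q/t^q\big)=\exp\{-\rho(x,y)^q/t^q\}.
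$$
Since $q\ge2$, each pair of points satisfies
\begin{equation}\label{eq:embed}
\P\big(\rho>\widetilde\rho\sqrt{3\log n}\big)\le n^{-3},\qquad \P(\widetilde\rho^{\,2}>t)\le\min\{1,\rho^2/t\}.
\end{equation}

Apply Lemma \ref{lem:sup} to $\widetilde\rho$. Let $c_i$ be a $\rho$-nearest center to $x_i$, and let $A=12M\sqrt{3\log n}$. With probability at least $1-1/n$, all pairs of centers satisfy $\rho\le\widetilde\rho\sqrt{3\log n}$. In that case,
$$
\rho(x_i,\widehat c(x_i))\le\rho(x_i,c_i)+A\,\widetilde\rho(x_i,c_i)\qquad\text{for all }i .
$$
The second bound in \eqref{eq:embed} gives
$$
\E\min\{1,A^2\widetilde\rho(x_i,c_i)^2\}\le\frac1n+\int_{1/n}^1\frac{A^2\min\{1,\rho(x_i,c_i)^2\}}{t}\,dt .
$$
By Markov's inequality, the average over $i$ of $\min\{1,A^2\widetilde\rho(x_i,c_i)^2\}$ is at most $2/n+2A^2Q(\mC)\log n$ with probability at least $1/2$. Some realization has both properties. Since $A^2\log n\lesssim\log^5n$, the first claim follows.

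In the Euclidean case, first round the coordinates of the centers down to multiples of $\delta_0=p^{-1/2}n^{-1/(2\nu)}$. This replaces $Q(\mC)$ by at most $2Q(\mC)+2/n$. In the proof of Lemma \ref{lem:sup}, the function $u$ is now a multiple of $(x_j-a)_+^\nu$, with $u\le2R/3$ on $S_-$ and $u>R/3$ on $S_+$. A split on $x_j$ therefore multiplies the range of the $j$th coordinate over $S$ by at most $\max\{(2/3)^{1/\nu},1-3^{-1/\nu}\}<1$. This range is at least $\delta_0$ whenever $x_j$ is split. So each coordinate is used $O_\nu(L)$ times along any path.
\end{proof}

For $\rho(x,y)=\|x-y\|_2$, Makarychev and Shan (2022) obtain $O(k)$ leaves with the better factor $\log^2k\,\log\log k$ by a different construction. We use the version above because it covers all admissible $\rho$ and controls the depth.

\section{Prior Concentration for BART}

\subsection{When There Is Enough Mass}

The next two lemmas follow the standard scheme of Ghosal and van der Vaart (2007). They require no assumption on the design or on the overlap of the trees, and they dispense with \eqref{eq:tail} at the cost of one logarithm.

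To \emph{tidy} a tree, delete each split that has no design point on one side, together with the empty branch. Then lower each remaining threshold to the largest value observed on its left side within the node. Tidying preserves the partition of the design and increases neither $K$ nor $\Lambda$.

\begin{lemma}\label{lem:mass}
There is a constant $C_1\ge1$ with the following property. Let $g$ be a forest on any ensemble $\mE_0$ of $T$ trees, with heights in $[-1,1]$. For all $H\ge C_1\{n\|g-f_0\|_n^2+K(\mE_0)L+\Lambda(\mE_0)\}$,
\begin{equation}\label{eq:mass}
\Pi\big(n\|f-f_0\|_n^2\le H\big)\ge\e^{-H}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that the trees are tidy. A tidy tree with $K\ge2$ leaves has prior probability at least $\e^{-\Lambda}(np)^{-(K-1)}(1-s_1)^K$. A one-leaf tree can be imitated by any tree of depth at most one, and these have total probability at least $(1-s_1)^2$. So with probability at least $\exp\{-\Lambda(\mE_0)-CK(\mE_0)L\}$, the prior ensemble has at most $2K(\mE_0)$ leaves and can reproduce $g$ on the design with heights in $[-1,1]$.

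Each height independently falls within $1/(T\sqrt n)$ of its target with probability $\gtrsim n^{-1/2}$. When all of them do, $n\|f-f_0\|_n^2\le2n\|g-f_0\|_n^2+2$.
\end{proof}

\begin{lemma}\label{lem:post}
Suppose that \eqref{eq:mass} holds for some $H\ge1$. Whatever the prior, every event $B$ satisfies
\begin{equation}\label{eq:small}
\E_{f_0}\Pi(B\mid Y)\le\e^{-H}+\e^{3H}\,\Pi(B).
\end{equation}
For the prior of Section 2, moreover, $\mR(f_0)\lesssim HL/n$ and $\E_{f_0}\int K(\mE)\,d\Pi(\mE\mid Y)\lesssim H$.
\end{lemma}

\begin{proof}
Let $\ell(f)=\sum_i\varepsilon_i(f-f_0)(x_i)-\frac n2\|f-f_0\|_n^2$ and $Z=\int\e^{\ell}\,d\Pi$. Restrict the integral to the set in \eqref{eq:mass} and apply Jensen's inequality. This gives $\log Z\ge-3H/2+W$, where $W$ is centered Gaussian with variance at most $H$. Hence $\P(Z<\e^{-3H})\le\e^{-H}$. Since $\E\int_B\e^\ell\,d\Pi=\Pi(B)$, we obtain \eqref{eq:small}.

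All of this remains true with any $u\ge H$ in place of $H$. By Lemma \ref{lem:gw}, $\Pi(K(\mE)>4u)\lesssim\e^{-4u}$, and so
\begin{equation}\label{eq:size}
\E_{f_0}\Pi(K(\mE)>4u\mid Y)\lesssim\e^{-u}.
\end{equation}
An ensemble with at most $4u$ leaves is determined by listing its at most $8u$ nodes in depth-first order, each as a leaf or a rule. There are thus at most $(np+1)^{8u}$ such ensembles. For each of them, $f_0$ and the leaf indicators span a subspace of $\mathbb R^n$ of dimension at most $5u$. We use $\E\e^{\chi^2_r/4}=2^{r/2}$ and a union bound. With probability at least $1-\e^{-u}$, the projection of $\varepsilon$ on each of these subspaces has squared length at most $t=C_2uL$, for an absolute constant $C_2\ge1$.

On this event, a forest with at most $4u$ leaves and $z=\sqrt n\|f-f_0\|_n>4\sqrt t$ has
$$
\ell(f)\le z\sqrt t-z^2/2\le-z^2/4\le-4u .
$$
Combining this with \eqref{eq:size} and the bound on $Z$ yields
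$$
\E_{f_0}\Pi\big(n\|f-f_0\|_n^2>16C_2uL\mid Y\big)\lesssim\e^{-u}.
$$
It remains to integrate this bound and \eqref{eq:size} over $u\ge H$.
\end{proof}

\subsection{When There Is Not}\label{sec:star}

The depth in Lemma \ref{lem:tree} is sometimes unavoidable. Our example is a discrete version of the union of coordinate axes used by Dasgupta and Freund (2008). A related obstruction for clustering appears in Deng et al.\ (2023).

Let $N\le\min(n,p)$ be even, let $0<a\le1/2$ and put $h=(2a)^{1/\nu}$. The \emph{star design} places $\lfloor n/N\rfloor$ points at each of $he_1,\dots,he_N$, where the $e_j$ are the coordinate vectors. The remaining points, fewer than $n/2$, sit at the origin. For $h=1$, this is a one-way layout in dummy coding. Define
$$
\xi(he_j)=(-1)^j,\qquad\xi(0)=0,\qquad f_0=a\,\xi .
$$
Then $f_0$ extends to a member of $\mH^\nu$, and $1/2\le\|\xi\|_n^2\le1$. Averaging replicates shows that $R^*\le(N+1)/n$.

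Let $D_t$ be the depth of the leaf of $\mT_t$ that contains the origin. Let $J\subset\{1,\dots,N\}$ collect the coordinates queried on the paths to these $T$ leaves. Then
\begin{equation}\label{eq:spine}
|J|\le\sum_tD_t,\qquad\Pi(D_t\ge D)\le\exp\Big\{-\sum_{d<D}\psi(d)\Big\}.
\end{equation}

\begin{lemma}\label{lem:star}
On the star design, with any fixed or random number of trees, every forest satisfies $|\langle f,\xi\rangle_n|\le3\sqrt{|J|/N}\,\|f\|_n$. In addition,
$$
\E_{f_0}\int\|f\|_n^2\,d\Pi(f\mid Y)\le a^2+2(N+1)/n .
$$
\end{lemma}

\begin{proof}
For $j\notin J$, the point $he_j$ follows the origin in every tree, so $f(he_j)=f(0)$. As $\langle1,\xi\rangle_n=0$, we get $|\langle f,\xi\rangle_n|\le\sqrt{|J|/N}\,\|f-f(0)\|_n$. If $|J|\le N/2$, then $f=f(0)$ on at least half of the design, and so $\|f-f(0)\|_n\le(1+\sqrt2)\|f\|_n$. If $|J|>N/2$, the claim follows from the Cauchy--Schwarz inequality.

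Given the trees, the vector $(f(x_i))_i$ is a priori $\mathcal N(0,\Sigma)$. The range of $\Sigma$ lies in the space $U$ of vectors that are constant on replicates, and $\dim U\le N+1$. The conditional posterior is $\mathcal N(SY,S)$ with $S=\Sigma(I+\Sigma)^{-1}$. Its second moment is at most $\|P_UY\|_2^2+N+1$, where $P_U$ is the projection on $U$. This bound does not depend on the trees, and its expectation is at most $na^2+2(N+1)$.
\end{proof}

\section{Posterior Concentration for BART}

We can now state the main results. Their proofs are in Section 9.

\begin{theorem}[BART is near-minimax on every design]\label{thm:main}
Take the original prior \eqref{eq:orig}. For all $n\ge4$ and $p\ge1$, every design $\mX$ in $[0,1]^p$ and every admissible $\rho$,
$$
\sup_{f_0\in\mH_\rho}\mR(f_0)\ \lesssim\ \log^6(np)\,\Phi(\mX,\rho)\ \lesssim\ \log^9(np)\,R^*(\mX,\rho).
$$
The constants depend only on $T$, $\alpha$ and $\gamma$.
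\end{theorem}

The prior does not involve $\rho$. One posterior therefore competes with an oracle that is told all $p$ weights, exponents and monotone transformations. The theorem also applies to inputs $z_1,\dots,z_n$ from an arbitrary metric space of diameter at most one. The features $x_{ij}=\mathrm{dist}(z_i,z_j)$ reproduce that metric with $q=\infty$, so BART on these features is near-minimax for Lipschitz regression.

Fix $m>0$ and $V\ge2$. We call a design \emph{$m$-dimensional} if, for every $0<\delta\le1$, it can be covered by $V\delta^{-m}$ Euclidean balls of radius $\delta$. This property is invariant under rotations, and it requires neither a manifold nor a density.

\begin{corollary}[Intrinsic dimension]\label{cor:dim}
Under the original prior, every $m$-dimensional design satisfies
$$
\sup_{f_0\in\mH^\nu}\mR(f_0)\lesssim\log^6(np)\,n^{-2\nu/(2\nu+m)} .
$$
\end{corollary}

\begin{proof}
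We have $\Phi\le\delta^{2\nu}+V\delta^{-m}/n$. Take $\delta=n^{-1/(2\nu+m)}$.
\end{proof}

The upper bound extends to prediction at new inputs. Write $\bar f$ for $f$ clipped to $[-1,1]$.

\begin{corollary}[Random design]\label{cor:rand}
Let the $x_i$ be drawn independently from any distribution $P$ on $[0,1]^p$, independently of the noise. Let $\rho$ be admissible and let $f_0\in\mH_\rho$ be measurable. Under the original prior,
$$
\E\int\|\bar f-f_0\|_{L_2(P)}^2\,d\Pi(f\mid\mX,Y)\lesssim\log^6(np)\,\inf_{\mC}\Big\{\int\min\{1,\rho(x,\mC)^2\}\,dP(x)+\frac{|\mC|}n\Big\}.
$$
\end{corollary}

Next we identify the split probabilities for which Theorem \ref{thm:main} survives.

\begin{theorem}[The optimal Galton--Watson priors]\label{thm:iff}
Assume \eqref{eq:env} and fix $0<\nu\le1$. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $A$, we have $\sup_{f_0\in\mH_\rho}\mR(f_0)\le AL^AR^*(\mX,\rho)$ for all $n$, $p$, $\mX$ and all admissible $\rho$.
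\item[(ii)] For some $A$, we have $\sup_{f_0\in\mH^\nu}\E_{f_0}\|\widehat f-f_0\|_n^2\le AL^AR^*(\mX,\|\cdot\|_2^\nu)$ for all $n$, $p$ and $\mX$.
\item[(iii)] For some $A$, we have $\log(1/s_d)=O(\log^Ad)$ as $d\to\infty$.
\end{enumerate}
In particular, no prior that satisfies the tail bound \eqref{eq:tail} has these properties.
\end{theorem}

For the modified prior, the loss can be determined up to logarithms.

\begin{theorem}[The price of the modification]\label{thm:mod}
Take the modified prior \eqref{eq:mod} and fix $0<\nu\le1$.
\begin{enumerate}
\item[(a)] With the first supremum taken over all designs of $n$ points in $[0,1]^p$,
$$
\frac{\min(p,\sqrt n)}{L}\ \lesssim\ \sup_{\mX}\sup_{f_0\in\mH^\nu}\frac{\mR(f_0)}{R^*(\mX,\|\cdot\|_2^\nu)}\ \lesssim\ L^9\min(p,\sqrt n).
$$
\item[(b)] Let $\sqrt n\le p\le n^A$ for a fixed $A$. With the first supremum taken over $m$-dimensional designs, and for large $n$,
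$$
n^{-2\nu/(2\nu+2m)}\ \lesssim\ \sup_{\mX}\sup_{f_0\in\mH^\nu}\mR(f_0)\ \lesssim\ L^6\,n^{-2\nu/(2\nu+2m)} .
$$
\item[(c)] Let $T$ depend on $n$ in any way, or give it any prior. Take the star design with $a=1/2$ and $N=p$, where $p/n^{3/4}\to\infty$ and $p/n\to0$. Then
$$
\liminf_{n\to\infty}\E_{f_0}\|\widehat f-f_0\|_n^2\ge1/4=\lim_{n\to\infty}\|f_0\|_n^2 .
$$
On the same data, the original prior with fixed $T$ has $\mR(f_0)\lesssim p\log^2(n)/n$.
\end{enumerate}
The lower bounds in (a) and (b) also hold for the risk of $\widehat f$. Part (c) holds for every sequence \eqref{eq:env} that satisfies \eqref{eq:tail}.
\end{theorem}

Compared with Corollary \ref{cor:dim}, part (b) replaces $m$ by $2m$. In part (c), with a categorical predictor of about $n^{4/5}$ levels, the original BART converges at a polynomial rate while the modified BART does no better than predicting zero.

Finally, Theorem \ref{thm:main} cannot be extended to $q<2$. The Euclidean Lipschitz class lies exactly on the boundary.

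\begin{proposition}\label{prop:q}
Let $1\le q<2$ and $T=1$, and assume \eqref{eq:env}. For infinitely many $n$ there are a design with $p\le n$, a multiple $\rho$ of the $\ell_q$ distance and $f_0\in\mH_\rho$ such that $\mR(f_0)\gtrsim n^{(2/q-1)/3}R^*(\mX,\rho)$.
\end{proposition}

\section{Discussion}

The polynomial split probabilities of BART leave enough prior mass on deep, unbalanced trees, and these trees let axis-parallel cuts follow an arbitrary design. The modification of RS19 removes that mass. Our lower bounds do not contradict their theorem: by Theorem \ref{thm:mod}(a), the loss is only logarithmic in their regime $p\lesssim\sqrt{\log n}$. Once $p$ is a power of $n$, however, the two priors can behave very differently. Nor is there a conflict with Heo and Jeong (2026). They consider a function that varies along one oblique direction, whereas Corollary \ref{cor:dim} concerns low-dimensional inputs.

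Several limitations remain. Our logarithmic powers are not optimized, and they exceed that of RS19 on regular low-dimensional designs. The designs in the lower bounds change with $n$. We have treated known noise variance and smoothness at most one, and our statements concern the exact posterior rather than a sampler. We also do not know whether several trees can overcome the obstruction in Proposition \ref{prop:q}.

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:main}}

Assume only \eqref{eq:env} for now. Fix $f_0\in\mH_\rho$ and a set $\mC$ of $k\le n$ centers. Let the first tree be that of Lemma \ref{lem:tree}, carrying the function $g(x)=f_0(\widehat c(x))$. Let the other trees be single leaves of height zero. Since $|f_0(x)-f_0(y)|^2\le4\min\{1,\rho(x,y)^2\}$,
$$
n\|g-f_0\|_n^2\lesssim nL^5Q(\mC)+1 .
$$
The ensemble has at most $2k+T$ leaves, and $\Lambda\le2k\psi(D)$ if its depth is at most $D$. By Lemma \ref{lem:mass}, condition \eqref{eq:mass} holds with
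\begin{equation}\label{eq:H}
H\asymp nL^5Q(\mC)+k\{L+\psi(D)\}.
\end{equation}
Lemma \ref{lem:post} then gives
\begin{equation}\label{eq:master}
\sup_{f_0\in\mH_\rho}\mR(f_0)\lesssim L^6Q(\mC)+\frac{kL\{L+\psi(D)\}}{n}.
\end{equation}
We may take $D=k$ in general, and $D=\min\{k,\lceil C_\nu pL\rceil\}$ for $\mH^\nu$.

Under \eqref{eq:orig}, $\psi(k)\lesssim L$. Taking the infimum over $\mC$ proves the first inequality of the theorem, and Lemma \ref{lem:minimax} proves the second. \qed

\subsection{Proof of Corollary \ref{cor:rand}}

We use two facts from Gy\"orfi et al.\ (2002), with absolute constants $c,C>0$. The first is their Theorem 11.2. If a class $\mathcal G$ is bounded by $2$ and its empirical $L_2$ covering number at radius $c\epsilon$ is at most $\mathcal N$ on any $2n$ points, then
$$
\P\big(\exists g\in\mathcal G:\ \|g\|_{L_2(P)}>2\|g\|_n+\epsilon\big)\le3\,\mathcal N\e^{-cn\epsilon^2}.
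$$
The second follows from their Theorems 9.4 and 9.5. The clipped members of a $k$-dimensional linear space have empirical $L_2$ covering number at most $(C/\epsilon)^{Ck}$ at any radius $\epsilon\le1$.

On any $2n$ points, the forests with at most $k$ leaves and arbitrary thresholds lie in at most $\{(2n+1)p+1\}^{2k}$ linear spaces of dimension at most $k$. Apply the first fact to the functions $\bar f-f_0$, with $n\epsilon^2=C'kL+t$ for a large constant $C'$, and sum over $k$. With probability at least $1-\e^{-ct}$, all forests satisfy
$$
\|\bar f-f_0\|_{L_2(P)}^2\le8\|f-f_0\|_n^2+2\{C'K(\mE)L+t\}/n .
$$
The smallest $t\ge0$ for which this holds thus has bounded expectation.

Fix $\mC$ with $|\mC|\le n$; for larger sets the claimed bound is trivial. Integrate the last display against the posterior, and apply Lemma \ref{lem:post} and \eqref{eq:H} conditionally on the design. The risk is $\lesssim L^6\{\E Q(\mC)+|\mC|/n\}$, and $\E Q(\mC)$ is the integral in the statement. \qed

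\subsection{Proof of Theorem \ref{thm:iff}}

As in Castillo (2008), we obtain lower bounds by showing that good approximations have too little prior mass.

\begin{lemma}\label{lem:lower}
There is a constant $c_*>0$ with the following property. Take the star design with $N=1000\,Tb$ for an integer $b\ge1$. If $n\ge3200(T+1)$ and
\begin{equation}\label{eq:window}
\max\{N+1,L\}\le na^2\le c_*\,b\,\psi(b),
\end{equation}
then $\E_{f_0}\|\widehat f-f_0\|_n^2\ge a^2/16$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:mass} with $g=0$ gives \eqref{eq:mass} for $H=C_1(1+T)na^2\ge\log n$. Let $c_*=1/\{4C_1(1+T)\}$, so that $4H\le b\psi(b)$. By \eqref{eq:spine}, $\Pi(|J|>2Tb)\le T\e^{-b\psi(b)}$. By \eqref{eq:small}, the expected posterior probability of this event is at most $(T+1)\e^{-H}\le(T+1)/n$. Therefore
$$
\E_{f_0}\int\frac{|J|}{N}\,d\Pi(\cdot\mid Y)\le\frac1{500}+\frac{T+1}n .
$$
Lemma \ref{lem:star} and the Cauchy--Schwarz inequality give
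$$
|\E_{f_0}\langle\widehat f,\xi\rangle_n|\le3\Big(\frac1{500}+\frac1{3200}\Big)^{1/2}\sqrt3\,a\le\frac a4 .
$$
Since $\langle f_0,\xi\rangle_n\ge a/2$ and $\|\xi\|_n\le1$, we conclude that $\E_{f_0}\|\widehat f-f_0\|_n\ge a/4$.
\end{proof}

Statement (iii) implies (i) by \eqref{eq:master} with $D=k\le n$ and Lemma \ref{lem:minimax}. Statement (i) implies (ii) by Jensen's inequality.

Now assume (ii). For large $b$, take the star design with $p=N=1000\,Tb$, $n=N^2$ and
\begin{equation}\label{eq:a}
na^2=\min\{c_*b\,\psi(b),\,n/4\}.
\end{equation}
Since $\psi(b)\to\infty$, condition \eqref{eq:window} holds. Hence $a^2/16\le AL^A(N+1)/n$ with $L=3\log N$. This says that $\min\{\psi(b),b\}\lesssim\log^Ab$ for all large $b$, which gives (iii). The last assertion of the theorem follows from Lemma \ref{lem:gw}. \qed

\subsection{Proof of Theorem \ref{thm:mod}}

Under \eqref{eq:mod}, $\psi(d)\asymp d$ for $d\ge1$.

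\emph{Part (a).} Choose $\mC$ with $Q(\mC)+k/n\le2\Phi$. Since $n\Phi\ge1$, the bound \eqref{eq:master} gives $\mR(f_0)\lesssim L^6\Phi\min\{p,n\Phi\}$. With a single center, it gives $\mR(f_0)\lesssim L^6$. Thus
$$
\mR(f_0)/\Phi\lesssim L^6\min\{p,n\Phi,1/\Phi\}\le L^6\min(p,\sqrt n),
$$
and Lemma \ref{lem:minimax} yields the upper bound.

For the lower bound, put $\omega=\min(p,\sqrt n)$ and let $C_0$ be a large constant. If $\omega\le C_0L$, the claim holds because no estimator has maximal risk below $R^*$. Otherwise, take $b=\lfloor\omega/(1000\,T)\rfloor$ and choose $a$ by \eqref{eq:a}. Then $na^2\gtrsim\omega^2$, and the hypotheses of Lemma \ref{lem:lower} hold once $C_0$ is large. The risk of $\widehat f$ divided by $R^*$ is at least $na^2/\{16(N+1)\}\gtrsim\omega$.

\emph{Part (b).} Use in \eqref{eq:master} the centers of a cover by at most $\min\{n,V\delta^{-m}\}$ balls of radius $\delta$. This gives $\mR(f_0)\lesssim L^6(\delta^{2\nu}+\delta^{-2m}/n)$. The choice $\delta=n^{-1/(2\nu+2m)}$ proves the upper bound.

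For the lower bound, take the star design with $b=\lceil C_0n^{m/(2\nu+2m)}\rceil$, $N=1000\,Tb$ and $h=N^{-1/m}$. Then $N=o(\sqrt n)$, so $N\le p$ for large $n$. One ball of radius $\delta$ covers the design when $\delta\ge h$, and $N+1\le2\delta^{-m}$ balls cover it when $\delta<h$. The design is therefore $m$-dimensional. We have $na^2=nN^{-2\nu/m}/4$, and $na^2/b^2$ tends to a positive limit that can be made arbitrarily small by increasing $C_0$. So \eqref{eq:window} holds for a fixed large $C_0$ and all large $n$. Lemma \ref{lem:lower} gives risk at least $a^2/16\asymp n^{-2\nu/(2\nu+2m)}$.

\emph{Part (c).} Here constants do not depend on $T$. Assume \eqref{eq:tail}, which the modified prior satisfies by Lemma \ref{lem:gw}. By the same lemma and \eqref{eq:spine}, there are $c,C>0$ with $\E\e^{cD_t^2}\le\e^C$. Given $T$, the sum $W=\sum_tD_t^2$ therefore satisfies
\begin{equation}\label{eq:W}
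\Pi(W>w\mid T)\le\e^{CT-cw}.
\end{equation}
Fix $\delta>0$ and let $B=\{f:|\langle f,\xi\rangle_n|>\delta(1+3\|f\|_n)\}$. We claim that $\Pi(B\mid T)\le\exp(-c_\delta N^{4/3})$ for some $c_\delta>0$ and all large $N$, uniformly in $T$.

Suppose first that $T\le N^{2/3}$. On $B$, Lemma \ref{lem:star} gives $|J|>\delta^2N$, and so $W\ge|J|^2/T>\delta^4N^{4/3}$. The claim follows from \eqref{eq:W}.

Suppose next that $T>N^{2/3}$. Writing $f_t$ for the function carried by $\mT_t$, we have
$$
\langle f,\xi\rangle_n=\frac{\lfloor n/N\rfloor}{n}\sum_{t=1}^T\sum_{j=1}^N(-1)^j\{f_t(e_j)-f_t(0)\}.
$$
Given the trees, the inner sums are independent centered Gaussians. The $t$th has at most $D_t$ nonzero terms, each of variance at most $2/T$. Hence $\langle f,\xi\rangle_n$ has conditional variance at most $2W/(TN^2)$. Taking $w=CT/c+N\sqrt T$ in \eqref{eq:W}, we find
$$
\Pi(B\mid T)\le\e^{-cN\sqrt T}+2\exp\{-\delta^2TN^2/(4w)\}.
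$$
Since $TN^2/w\gtrsim\min\{N^2,N\sqrt T\}\ge N^{4/3}$, the claim follows again. Being uniform in $T$, it persists under any prior on $T$.

Under the prior, each $f(x_i)$ is standard normal, so $\int\|f-f_0\|_n^2\,d\Pi\le2$. By Markov's inequality, \eqref{eq:mass} holds with $H=4n$. Since $N^{4/3}/n\to\infty$, \eqref{eq:small} gives $\E_{f_0}\Pi(B\mid Y)\to0$. For large $n$, Lemma \ref{lem:star} bounds the expected posterior second moment of $\|f\|_n$ by one. Thus
$$
|\E_{f_0}\langle\widehat f,\xi\rangle_n|\le4\delta+\{\E_{f_0}\Pi(B\mid Y)\}^{1/2}.
$$
As $\delta$ is arbitrary, $\E_{f_0}\langle\widehat f,\xi\rangle_n\to0$. Meanwhile $\|\xi\|_n\to1$ and $\langle f_0,\xi\rangle_n\to1/2$, which proves the lower bound. The statement for the original prior is \eqref{eq:master} with $\mC=\{0,e_1,\dots,e_p\}$, for which $Q(\mC)=0$. \qed

\subsection{Proof of Proposition \ref{prop:q}}

Let $N$ be a multiple of $8$. Divide $p=N^2$ coordinates into $N$ blocks of size $N$, and let $v_l$ be the indicator vector of block $l$. The design consists of the $n=N^2(N-1)$ points $v_l+e_j$ with $j$ outside block $l$. Put $\rho(x,y)=N^{-1/q}\|x-y\|_q$ and $f_0(v_l+e_j)=(-1)^l/2$. Points with different $l$ are at distance at least one, so $f_0$ extends to a member of $\mH_\rho$. With the centers $v_l$, Lemma \ref{lem:minimax} gives $R^*\le4(N^{-2/q}+N/n)\le12N^{-2/q}$.

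Condition on the tree and tidy it. Every rule now asks whether a coordinate is zero, and no path queries a coordinate twice. Suppose first that the tidy tree has at least $N^2/64$ leaves. A leaf with $n_k\ge1$ points contributes $n_k/(1+n_k)\ge1/2$ in posterior variance, so the posterior expectation of $n\|f-f_0\|_n^2$ is at least $N^2/128$.

Suppose now that it has fewer leaves. We claim that there are $N/8$ coordinates $j$ for which the block of $j$ and the blocks queried on the path of $e_j$ number at most $3N/8$ in total. If the path of the origin has fewer than $N/4$ queries, every unqueried $j$ qualifies. Otherwise, take the first $N/4$ coordinates on that path. The corresponding points $e_j$ leave it into disjoint subtrees, and fewer than $N/8$ of these subtrees can have more than $N/8$ splits. This proves the claim.

For each such $j$, at least $5N/8$ design points $v_l+e_j$ share the leaf of $e_j$. They include $N/8$ disjoint pairs of opposite sign, and each pair costs at least $1/2$ in squared error. So $n\|f-f_0\|_n^2\ge N^2/128$ for all heights.

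In both cases the conditional risk is at least $N^2/(128n)\ge1/(128N)$. Hence $\mR(f_0)/R^*\gtrsim N^{2/q-1}\ge n^{(2/q-1)/3}$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Andoni, A. (2009). \emph{Nearest Neighbor Search: the Old, the New, and the Impossible}. PhD thesis, MIT.
\item Awerbuch, B. (1985). Complexity of network synchronization. \emph{J. ACM} 32.
\item B\u{a}doiu, M., Czumaj, A., Indyk, P. and Sohler, C. (2005). Facility location in sublinear time. \emph{ICALP}.
\item Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.} 2.
\item Chipman, H., George, E. and McCulloch, R. (2010). BART: Bayesian additive regression trees. \emph{Ann. Appl. Stat.} 4.
\item Dasgupta, S. and Freund, Y. (2008). Random projection trees and low dimensional manifolds. \emph{STOC}.
\item Dasgupta, S., Frost, N., Moshkovitz, M. and Rashtchian, C. (2020). Explainable $k$-means and $k$-medians clustering. \emph{ICML}.
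\item Deng, C., Gavva, S. T., Karthik C. S., Patel, P. and Srinivasan, A. (2023). Impossibility of depth reduction in explainable clustering. arXiv preprint.
\item Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. \emph{Ann. Statist.} 35.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Heo, J. and Jeong, S. (2026). RoBART: Bayesian additive regression trees with tree-specific rotations. arXiv:2610.10214.
\item Indyk, P. (2001). On approximate nearest neighbors under $\ell_\infty$ norm. \emph{J. Comput. System Sci.} 63.
\item Jeong, S. and Ro\v{c}kov\'a, V. (2023). The art of BART: Minimax optimality over nonhomogeneous smoothness in high dimension. \emph{J. Mach. Learn. Res.} 24.
\item Kpotufe, S. (2011). $k$-NN regression adapts to local intrinsic dimension. \emph{NIPS}.
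\item Kpotufe, S. and Dasgupta, S. (2012). A tree-based regressor that adapts to intrinsic dimension. \emph{J. Comput. System Sci.} 78.
\item Linero, A. and Yang, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. \emph{J. R. Stat. Soc. B} 80.
\item Makarychev, K. and Shan, L. (2022). Explainable $k$-means: Don't be greedy, plant bigger trees! \emph{STOC}. arXiv:2111.03193.
\item McCartan, C. and Huang, M. (2026). Seeing the forest for the trees: The Gaussian process limit of BART. arXiv:2607.28844.
\item Mettu, R. and Plaxton, C. G. (2003). The online median problem. \emph{SIAM J. Comput.} 32.
\item Nakada, R. and Imaizumi, M. (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. \emph{J. Mach. Learn. Res.} 21.
\item Ro\v{c}kov\'a, V. and Saha, E. (2019). On theory for BART. \emph{AISTATS}. arXiv:1810.00787.
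\item Ro\v{c}kov\'a, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. \emph{Ann. Statist.} 48.
\item Scott, C. and Nowak, R. (2006). Minimax-optimal classification with dyadic decision trees. \emph{IEEE Trans. Inform. Theory} 52.
\item Xu, Z., Ghosh, S. and Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.
\item Yang, Y. and Dunson, D. (2016). Bayesian manifold regression. \emph{Ann. Statist.} 44.
\end{list}

\end{document}
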